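# On Equilibrium Selection by Gradient Descent Ascent with Gaussian Noise: A Tight Small-Stepsize Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $\min_x\max_y f(x;y)$, where $f$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$ with condition number $\kappa$. Li et al. (2022) showed that $r=\kappa$ is the critical stepsize ratio $r=\eta_y/\eta_x$ for local convergence of Gradient Descent Ascent (GDA) to a Stackelberg equilibrium. We determine the ratio that stochastic GDA needs to select a *globally optimal* equilibrium. We assume isotropic Gaussian gradient noise and a primal function $\Phi=\max_y f$ that has finitely many critical points and satisfies a growth condition. The stepsizes are constant along each run and tend to zero at a fixed ratio.

For every $r>\kappa$, the long-run distribution concentrates on local Stackelberg equilibria satisfying
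$$\Phi(x)-\min\Phi\le \frac{\kappa(1+rq)}{r-\kappa}\,\Pi .$$
Here $q$ is the ratio of the max player's noise variance to the min player's, and $\Pi$ is the total depth of the spurious wells of $\Phi$. The same holds for the last iterate, from any initial point, after a number of steps exponential in $1/\eta_x$. For $\kappa>1$ the factor multiplying $\Pi$ cannot be improved, and no finite factor is valid when $r\le\kappa$. This gives the exact worst-case ratio for selecting a global equilibrium. All results also hold for the stochastic extra-gradient method.

## 1 Introduction

Generative adversarial networks (GANs) and robust learning lead to problems of the form
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x;y). \tag{1}$$
They are usually trained by stochastic Gradient Descent Ascent (SGDA), with stepsize $\eta_x$ for the min player and $\eta_y=r\eta_x$ for the max player. The ratio $r$ is best understood in the nonconvex-strongly-concave (NC-SC) setting with condition number $\kappa$. Lin et al. (2020) proved that $r=\Theta(\kappa^2)$ suffices to find a stationary point of the primal function $\Phi(x)=\max_yf(x;y)$. Li et al. (2022) proved that local convergence to a Stackelberg equilibrium has a phase transition at $r=\kappa$.

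Problem (1) asks for a global minimizer of $\Phi$, and these results do not distinguish good equilibria from bad ones. When $r>\kappa$, every nondegenerate local Stackelberg equilibrium is stable. In the long run, the choice among them is made by the gradient noise.

Without an opponent, this choice is well understood. Stochastic gradient descent (SGD) with isotropic Gaussian noise and a small stepsize spends almost all of its time near global minimizers. An opponent who responds with a lag destroys the reversibility behind this fact, and the long-run distribution no longer has a closed form. We therefore ask:

*How suboptimal can the equilibrium selected by SGDA be, and which stepsize ratio guarantees that it is globally optimal?*

We answer both questions exactly, in the worst case over NC-SC games, for isotropic Gaussian noise and in the limit of small stepsizes. Throughout, $\Phi$ has finitely many critical points and satisfies a growth condition.

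The proof compares the difficulty of moving between equilibria with the barrier heights of $\Phi$. The usual approach to two timescales shows that $y$ tracks its best response, which costs a ratio of order $\kappa^2$. We avoid tracking. An envelope function shows that barriers shrink by at most an explicit factor. For the opposite inequality, we let *both* players ascend $f$. When $r>\kappa$, this auxiliary flow has an invariant Lipschitz graph with the same barrier heights as $\Phi$, and its orbits provide inexpensive escape routes for SGDA. This is Lemma 5.2, our main technical tool.

### 1.1 Summary of main contributions

The following statements hold under Assumptions 3.1–3.3, for SGDA and for the stochastic extra-gradient method (SEG).

- For $r>\kappa$, we bound the suboptimality of the selected equilibria by $\frac{\kappa(1+rq)}{r-\kappa}\Pi$, where $q$ is the noise variance ratio and $\Pi$ is the total depth of the spurious wells. The factor does not depend on the dimension. The bound covers the last iterate after exponentially many steps (Theorem 4.2).
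- For $\kappa>1$, we show that this factor is exact for every number of wells, and infinite when $r\le\kappa$. At any finite ratio there are games on which the algorithm selects the worst of arbitrarily many equilibria (Theorem 4.1).
- We obtain the exact worst-case ratio for selecting a global equilibrium. As $q\to0$ it tends to $\kappa(1+\Pi/\Delta)$, where $\Delta$ is the difference between the best and second-best equilibrium values (Corollary 4.3).

## 2 Related work

**Stepsize ratios for GDA.** Jin et al. (2020) related stability under infinite timescale separation to local minimax points. Fiez and Ratliff (2021) showed that a finite ratio stabilizes a given differential Stackelberg equilibrium, and Li et al. (2022) found its worst-case value. Fiez et al. (2021) proved global convergence to local minimax points. Recent work gives tight lower bounds for finding stationary points of stochastic NC-SC problems (Zhang et al., 2026; Zhou, 2026). Ha (2026) showed that a ratio of order $\kappa^2$ is necessary when strong concavity is weakened to a Polyak–Łojasiewicz condition. These results concern stationarity or local optimality.

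**Equilibrium selection by noise.** Freidlin and Wentzell (2012) express the small-noise limit of a stationary distribution through minimum-cost trees, whose edge costs solve optimal control problems. Young (1993) used this method to select equilibria of games. The closest work in optimization is that of Azizian et al. (2024), who describe the long-run distribution of constant-stepsize SGD. For gradient systems with isotropic Gaussian noise, the costs are barrier heights, as in simulated annealing (Hajek, 1988).

For GDA, the control problems have no explicit solution in general. We prove bounds on their tree sums that hold over the whole NC-SC class and give a sharp selection guarantee. To our knowledge, no such bounds were known. Our probabilistic argument is a version of the Freidlin–Wentzell method, organized around balance across cuts as in Puhalskii (2023).

**Lyapunov functions and invariant graphs.** Lyapunov functions of the form "objective plus squared gradient" for descent-ascent flows go back to Brayton and Moser (1964) and Seung et al. (1998). Ours is such a function after a change of variables. It is also a variant of the saddle envelope studied by Grimmer et al. (2023), with the sign of one proximal term reversed. Our invariant graph is built by the cone method for inertial manifolds (Mallet-Paret and Sell, 1988).

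## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_P^2=v^\top Pv$. The constants $c,C>0$ may change from line to line. They may depend on the game and on other fixed parameters, but never on the stepsize $\eta$.

### 3.1 Problem setup

**Assumption 3.1.** The function $f$ is $C^2$ with bounded Hessian. For some $L,\mu>0$, it satisfies $\nabla^2_{xx}f\succeq-LI$ and $\nabla^2_{yy}f\preceq-\mu I$ everywhere.

Put $\kappa=L/\mu$. Following Li et al. (2022), we call $f$ *$L$-smooth* if every block of its Hessian has norm at most $L$. Our upper bounds do not need this stronger property, while our hard instances have it.

The best response $y^*(x)$ is unique and Lipschitz. The function $\Phi$ is $C^2$, with $\nabla\Phi(x)=\nabla_xf(x;y^*(x))$.

**Assumption 3.2.** As $\|x\|\to\infty$, we have $\Phi(x)\to\infty$ and $\liminf\|\nabla\Phi(x)\|>0$. Moreover, $\Phi$ has finitely many critical points $x_1,\dots,x_\nu$.

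Write $\Phi_i=\Phi(x_i)$, and call $\Delta_i=\Phi_i-\min\Phi$ the *gap* of $x_i$. The pair $(x_i,y^*(x_i))$ is a *local Stackelberg equilibrium* if $x_i$ is a local minimizer of $\Phi$. It is *global* if $\Delta_i=0$. Degenerate critical points are allowed.

**Definition (total depth).** Let $\mathcal N(t)$ be the number of connected components of $\{\Phi<t\}$. The total depth of $\Phi$ is
$$\Pi=\int_{\min\Phi}^\infty(\mathcal N(t)-1)\,dt .$$

Each component contains a local minimizer, so $\Pi$ is finite. This quantity is the total persistence of $\Phi$ in degree zero. When the local minima have distinct values, $\Pi$ is the sum, over nonglobal local minimizers, of the height one must climb to reach a lower value.

**Learning dynamics.** Let $\eta_x=\eta$ and $\eta_y=r\eta$. Given a stochastic gradient oracle $\widehat\nabla f$, the update is
$$x^{k+1}=x^k-\eta_x\widehat\nabla_xf(\bar x^k;\bar y^k),\qquad y^{k+1}=y^k+\eta_y\widehat\nabla_yf(\bar x^k;\bar y^k).$$
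For SGDA, $(\bar x^k,\bar y^k)=(x^k,y^k)$. For SEG, $(\bar x^k,\bar y^k)$ is obtained from $(x^k,y^k)$ by one SGDA step.

**Assumption 3.3.** Each oracle call adds fresh independent noise $N(0,\sigma_x^2I)$ to $\nabla_xf$ and $N(0,\sigma_y^2I)$ to $\nabla_yf$, where $\sigma_x,\sigma_y>0$.

Under this noise model, SGD on $\Phi$ selects global minimizers. Any suboptimality is therefore caused by the game dynamics. Define
$$q=\frac{\sigma_y^2}{\sigma_x^2},\qquad \tau=\frac{\eta\sigma_x^2}{2},$$
and, for $r>\kappa$,
$$\theta=\frac{1-\kappa/r}{1+q\kappa},\qquad \rho=\frac1\theta-1=\frac{\kappa(1+rq)}{r-\kappa}. \tag{2}$$
For $r\le\kappa$, set $\rho=\infty$.

We record the state as $z=(x,w)$ with $w=y/\sqrt r$. Put $w^*=y^*/\sqrt r$ and $z_i=(x_i,w^*(x_i))$. Let $\mathcal B_i$ be the open ball of radius $\delta$ about $z_i$, with $\delta$ small enough that these balls are disjoint, and let $\mathcal B=\bigcup_i\mathcal B_i$. We denote the stationary distribution of $(z^k)$ by $\pi_\eta$. All limits $\eta\to0$ keep $f,r,\sigma_x,\sigma_y$ fixed.

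## 4 Main results

Each result in this section holds for both SGDA and SEG, under Assumption 3.3.

### 4.1 A lower bound at every stepsize ratio

We first show that no fixed ratio selects a global equilibrium in every game.

**Theorem 4.1.** *Let $L>\mu>0$ and $r,q>0$. Let $N\ge1$ be an integer, $D>0$, and $0<\Delta<\rho D$. There is an $L$-smooth function $f:\mathbb R\times\mathbb R\to\mathbb R$ satisfying Assumptions 3.1 and 3.2 such that:*

1. *$\Phi$ has exactly $N+1$ local minimizers, all nondegenerate, with gaps $0,\Delta,\dots,N\Delta$, and $\Pi=ND$.*
2. *For small $\eta$, the distribution $\pi_\eta$ exists and is unique. As $\eta\to0$, it converges weakly to the point mass at the equilibrium with gap $N\Delta$.*

The selected gap is $(\Delta/D)\Pi$, and $\Delta/D$ can be any positive number below $\rho$. The gap grows with $N$ although every spurious well has depth $D$. Thus the total depth cannot be replaced by the largest depth in an upper bound.

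The hard function is a ratchet. On one side of each barrier it has the form
$$f(x;y)=\Phi(x)-\frac\mu2(y-sx)^2,$$
up to a translation and a small change of $\mu$. The lag and the noise of the max player then reduce the cost of climbing by the factor $(1-s^2/r)/(1+qs^2)$. Smoothness permits $s^2$ to approach $\kappa$. On the other side of the barrier the players are decoupled, and there is no reduction. Appendix A gives the proof.

### 4.2 Global guarantees for SGDA and SEG

No game, in any dimension, is worse than these ratchets.

**Theorem 4.2.** *Suppose Assumptions 3.1–3.3 hold and $r>\kappa$. Let $\mathcal G$ be the set of local Stackelberg equilibria $z_i$ with*
$$\Phi_i-\min\Phi\le\frac{\kappa(1+rq)}{r-\kappa}\,\Pi .$$
*For small $\eta$, the distribution $\pi_\eta$ exists and is unique. Its mass on every neighborhood of $\mathcal G$ tends to one as $\eta\to0$. Moreover, for every initial point $z^0$ and all $\epsilon,\delta>0$,*
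$$\lim_{\eta\to0}\ \inf_{k\ge\exp((\Pi+\epsilon)/\tau)}\mathbb P\big(\operatorname{dist}(z^k,\mathcal G)<\delta\big)=1 .$$

Solving $\rho\Pi=\Delta$ for $r$, and using Theorem 4.1 with $N=1$, gives the critical ratio for global optimality.

**Corollary 4.3.** *Under Assumptions 3.1–3.3, suppose some local Stackelberg equilibrium is not global. Let $\Delta$ be the smallest gap of such an equilibrium. If $\kappa q\Pi<\Delta$ and*
$$r>r^*:=\kappa\,\frac{\Pi+\Delta}{\Delta-\kappa q\Pi},$$
*then the set $\mathcal G$ in Theorem 4.2 contains only global equilibria.*

*Conversely, fix $\kappa>1$ and $q,\Pi,\Delta>0$. Suppose that $\kappa q\Pi\ge\Delta$, or that $\kappa q\Pi<\Delta$ and $r<r^*$. Then there is an $L$-smooth game with these parameters for which $\pi_\eta$ concentrates on a nonglobal equilibrium.*

**Remark 1.** The local threshold $r=\kappa$ of Li et al. (2022) is the pole of $\rho$. It is also the limit of $r^*$ as $\Pi/\Delta\to0$. For $0<\varepsilon\le1$, achieving $\rho\le\varepsilon$ requires both $r\ge\kappa/\varepsilon$ and $1/q\ge\kappa/\varepsilon$. It suffices that both quantities be at least $4\kappa/\varepsilon$. The dependence on $\kappa$ therefore remains linear for global optimality.

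**Remark 2.** With equal noise levels, $\rho=2\kappa+1$ at $r=2\kappa$, and $\rho\downarrow\kappa$ as $r\to\infty$. For $\kappa\ge1$, increasing the ratio beyond $2\kappa$ improves the worst-case guarantee by at most a factor of three. Further improvement requires a more accurate oracle for the max player.

**Remark 3.** A running time exponential in $1/\eta$ is needed to leave a spurious well even without a max player. We do not claim that the exponent $\Pi$ in Theorem 4.2 is optimal.

Theorem 4.2 rests on the following comparison of stationary weights.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, for all $a,b\in\{1,\dots,\nu\}$,*
$$\limsup_{\delta\to0}\ \limsup_{\eta\to0}\ \tau\log\frac{\pi_\eta(\mathcal B_a)}{\pi_\eta(\mathcal B_b)}\le(\Pi+\Delta_b)-\theta(\Pi+\Delta_a).$$

Exchanging $a$ and $b$ gives a lower bound. As $\theta\to1$, both bounds tend to $\Phi_b-\Phi_a$, the exponent given by the Gibbs weights $e^{-\Phi/\tau}$.

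## 5 Analysis through two deterministic flows

In this section, Assumptions 3.1–3.3 hold and $r>\kappa$.

### 5.1 Problem setup in scaled variables

Let $g(x,w)=f(x;\sqrt r\,w)$, and define
$$F=(\nabla_xg,-\nabla_wg),\qquad M=r\mu>L,\qquad\Sigma=\operatorname{diag}(I_n,rqI_m).$$
Both algorithms take the form
$$z^{k+1}=z^k-\eta F(\bar z^k)+\eta\sigma_x\Sigma^{1/2}\xi^k,\qquad\|F(\bar z^k)-F(z^k)\|\le C\eta\big(\|F(z^k)\|+\|\bar\xi^k\|\big). \tag{3}$$
Here $\xi^k,\bar\xi^k$ are independent standard Gaussian vectors, and $\bar z^k$ depends only on $z^k$ and $\bar\xi^k$.

The off-diagonal Hessian blocks cancel in the symmetric part of the Jacobian of $F$. Hence
$$\langle F(z)-F(z'),z-z'\rangle\ge-L\|x-x'\|^2+M\|w-w'\|^2. \tag{4}$$

The *cost* of a Lipschitz path $\gamma:[0,T]\to\mathbb R^{n+m}$ is
$$\frac14\int_0^T\|\dot\gamma+F(\gamma)\|^2_{\Sigma^{-1}}\,dt=\frac14\int_0^T\Big(\|\dot x+\nabla_xf\|^2+\frac1q\|\dot y/r-\nabla_yf\|^2\Big)dt. \tag{5}$$
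Let $V(z,z')$ be the infimum of this cost over paths from $z$ to $z'$ of any duration, and put $V_{ij}=V(z_i,z_j)$. The function $V$ satisfies the triangle inequality. It is continuous, because a unit-speed segment in a bounded set has cost at most a constant times its length.

Let $H_{ij}$ be the infimum of $\max\Phi$ over continuous paths from $x_i$ to $x_j$. Thus $H_{ij}<t$ exactly when $x_i$ and $x_j$ lie in the same component of $\{\Phi<t\}$.

### 5.2 The deterministic estimates

The first lemma concerns the GDA flow $\dot z=-F(z)$. It limits how cheaply noise can cross a barrier.

**Lemma 5.1.** *There is a function $U$ with Lipschitz gradient and compact sublevel sets such that:*

1. *$\langle F,\nabla U\rangle\ge\theta\|\nabla U\|_\Sigma^2$ and $\|F\|\le C\|\nabla U\|$.*
2. *$U(z_i)=\Phi_i$, and for each $\delta>0$, $\|\nabla U\|$ is bounded away from zero outside $\mathcal B$.*
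3. *$U(x,w^*(x))\le\Phi(x)$, and every continuous path from $z_i$ to $z_j$ has $\max U\ge H_{ij}$.*

In particular, every orbit of the GDA flow converges to some $z_i$.

The second lemma concerns the joint ascent flow $\dot z=\nabla g(z)$, denoted by $\varphi_t$. Along this flow, $\dot z+F(z)=(2\nabla_xg,0)$. Its cost is therefore $\int\|\nabla_xg\|^2dt$, which is at most the increase in $g$. The difficulty is to find ascent orbits that begin at a critical point in a prescribed well, since a backward orbit may escape to infinity.

**Lemma 5.2.** *There is a $1$-Lipschitz map $\psi:\mathbb R^n\to\mathbb R^m$ whose graph $\mathcal M$ contains every $z_i$ and has the following properties:*

1. *For $z\in\mathcal M$, the backward orbit $\varphi_{-t}(z)$ stays in $\mathcal M$ and converges to some $z_i$ as $t\to\infty$. For this $i$, we have $V(z_i,z)\le g(z)-\Phi_i$.*
2. *Every continuous path in $\mathcal M$ from $z_i$ to $z_j$ has $\max g\ge H_{ij}$.*

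The two flows need not connect the same pairs of critical points. Their orbits can nevertheless be assembled into trees. An *$a$-tree* is a spanning tree on $\{1,\dots,\nu\}$ with every edge directed toward the root $a$.

**Lemma 5.3.**

1. *Every $a$-tree satisfies $\sum_{i\to j}(H_{ij}-\Phi_i)\ge\Pi+\Delta_a$.*
2. *For every $b$, some $b$-tree satisfies $\sum_{i\to j}V_{ij}\le\Pi+\Delta_b$.*
3. *For every $z$, some local Stackelberg equilibrium $z_j$ satisfies $V(z,z_j)=0$.*

These three lemmas are proved in Appendix B.

### 5.3 The stochastic estimates

Let $R=\min\{k\ge1:z^k\in\mathcal B\}$. For $A\subset\{1,\dots,\nu\}$, define the stationary weights and fluxes
$$\pi_i=\pi_\eta(\mathcal B_i),\qquad Q_{ij}=\int_{\mathcal B_i}\mathbb P_z(z^R\in\mathcal B_j)\,\pi_\eta(dz),\qquad Q(A)=\sum_{i\in A,\,j\notin A}Q_{ij}.$$

**Lemma 5.4.** *For small $\eta$, the distribution $\pi_\eta$ exists, is unique, and satisfies $\pi_i>0$ and $Q(A)=Q(A^c)$. For each $\delta>0$, we have $\pi_\eta(\mathcal B)\to1$. Given $\epsilon>0$, the following hold if first $\delta$ and then $\eta$ are small enough:*

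1. *$Q_{ij}\le\pi_i\exp\big(-[\theta(H_{ij}-\Phi_i)-\epsilon]/\tau\big)$ for $i\ne j$.*
2. *$Q(A)\ge\pi_i\exp\big(-[V_{ij}+\epsilon]/\tau\big)$ whenever $A$ contains exactly one of $i,j$.*

Lemma 5.4 is proved in Appendix C. Appendix D combines it with Lemma 5.3 to prove Theorems 4.2 and 4.4.

## 6 Conclusion

Under Assumptions 3.1–3.3 and for $\kappa>1$, we have found the exact worst-case suboptimality of the equilibrium selected by small-stepsize SGDA and SEG. It equals $\rho\Pi$, and it diverges at the ratio where the local stability guarantee is lost. Selecting a global equilibrium requires control of both the stepsize ratio and the noise ratio, with linear dependence on $\kappa$ in each.

Several questions remain. Our results are asymptotic, and we have not quantified how small $\eta$ must be. The optimal exponent in the running time is open. Minibatch noise is usually anisotropic and state dependent, which introduces a further bias that is already present in minimization. Finally, our constructions use global strong concavity and do not cover nonconvex-nonconcave games.

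## A Proof of the lower bound

This proof uses Theorem 4.2 and Appendix C, neither of which depends on Theorem 4.1.

**Parameters.** Since $\Delta<\rho D$, we can choose $s_0>0$ with $s_0^2<\min\{\kappa,r\}$ such that
$$\theta_0(D+\Delta)<D,\qquad\text{where }\theta_0=\frac{1-s_0^2/r}{1+qs_0^2}. \tag{6}$$
Choose $\mu'\in(\mu,L)$ with $\mu's_0^2<\min\{L,r\mu\}$. Then also $\mu's_0<L$.

Let $\Lambda$ be large and $\alpha>0$ small. Put $\ell_0=1+(1+s_0)(D+\Delta)/\alpha$ and $\ell=\Lambda\ell_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$s(t)=s_0\,\chi\Big(\frac{\log(t/\ell_0)}{\log\Lambda}\Big),\qquad s(0)=s_0.$$
Then $s=s_0$ on $[0,\ell_0]$, $s=0$ on $[\ell,\infty)$, and $|ts'(t)|+|t^2s''(t)|=O(1/\log\Lambda)$. In this appendix, constants in $O(\cdot)$ are independent of $\alpha$ and $\Lambda$.

**The primal function.** Choose a smooth $\phi$ with $|\phi'|\le\alpha$ and $|\phi''|=O(\alpha)$, and with $|\phi'|=\alpha$ outside a bounded set. Its critical points are nondegenerate, are ordered as $a_0<c_1<a_1<\dots<c_N<a_N$, and satisfy
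$$\phi(a_i)=i\Delta,\qquad\phi(c_i)=i\Delta+D.$$
We build it from the following pieces.

- On $[a_{i-1},c_i]$ there are three linear pieces: a piece of length $\ell$ and slope $\alpha/\ell$, an *up-ramp* of slope $\alpha$, and another piece of length $\ell$ and slope $\alpha/\ell$.
- On $[c_i,a_i]$ there is one linear piece, a *down-ramp* of slope $-\alpha$.
- Smooth joins of length one connect the linear pieces to each other and to the critical points.

Each piece other than a ramp changes $\phi$ by at most $\alpha$. For small $\alpha$, the ramp lengths can therefore be chosen to give the stated critical values. The total depth is $\sum_{i=1}^N(\phi(c_i)-\phi(a_i))=ND$.

**The game.** Let $m_i$ be the midpoint of the $i$th up-ramp, and set
$$f(x;y)=\phi(x)-\frac{\mu'}2e(x,y)^2,\qquad e(x,y)=y-\sum_{i=1}^Ns\big(\|(x-m_i,y)\|\big)(x-m_i).$$
The $i$th summand is supported in a disc inside the strip $a_{i-1}<x<c_i$. At distance $t$ from the center of this disc,
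$$|e|=O(t),\qquad\nabla e=(-s,1)+O(1/\log\Lambda),\qquad\nabla^2e=O\big(1/(t\log\Lambda)\big).$$
Consequently, at every point and for some $s\in[0,s_0]$,
$$\nabla^2f=-\mu'\begin{pmatrix}s^2&-s\\-s&1\end{pmatrix}+O(\alpha+1/\log\Lambda).$$

Fix $\Lambda$ large. For all small $\alpha$, the function $f$ is $L$-smooth and $\mu$-strongly concave in $y$. It also satisfies $f_{xx}\ge-L'$ for some $0<L'<r\mu$. Since $e(x,\cdot)$ has a zero for every $x$, we have $\Phi=\phi$. This proves part 1.

Theorem 4.2 applies with $L'$ in place of $L$. Hence $\pi_\eta$ exists, is unique, and concentrates on the points $(a_i,0)$. It remains to exclude $(a_{i-1},0)$ for each $i=1,\dots,N$.

**The cost of moving right.** Consider a piece of length $\ell'$ that is not a ramp. On it, $|\phi'|\le\alpha/\ell'$. Follow the curve $y=y^*(x)$ with $\dot x=\alpha/\ell'$. Along this curve, $f_x=\phi'$, $f_y=0$ and $|\dot y|\le\kappa\dot x$. By (5), the cost is $O(\alpha)$. A down-ramp can be crossed at zero cost along $y=0$.

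On an up-ramp, take
$$\dot x=v:=\frac{\alpha}{1-s_0^2/r},\qquad y=s_0(x-m_i)+e_0,$$
where the constant $e_0=O(\alpha)$ is determined by
$$\frac{s_0v}r+\mu'e_0=-\frac{2qs_0\alpha}{1+qs_0^2}.$$
This path stays in the region where $s=s_0$. There, $f_x=\alpha+\mu's_0e_0$ and $f_y=-\mu'e_0$, so
$$\dot x+f_x=\frac{2\alpha}{1+qs_0^2},\qquad\dot y/r-f_y=-\frac{2qs_0\alpha}{1+qs_0^2}.$$
Cost accumulates at rate $\alpha^2/(1+qs_0^2)$, while $\phi$ increases at rate $\alpha v$. The cost per unit of height is therefore $\theta_0$. Joining the two ends to the curve $y=y^*(x)$ costs $O(\alpha)$. Altogether,
$$V\big((a_{i-1},0),(a_i,0)\big)\le\theta_0(D+\Delta)+O(\alpha).$$
By (6), we can fix $\alpha$ small, $\beta\in(0,1)$, and a number $v_0$ such that this cost is strictly less than $v_0$ and $v_0<\beta(D-4\alpha)$.

**The probability of moving left.** Let $[c',a']$ be the $i$th down-ramp, shortened by one at each end. Then $\alpha(a'-c')\ge D-4\alpha$. Put
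$$\mathcal L=\{x\le c'\},\qquad\mathcal R=\{x\ge a'\},\qquad Z_k=\exp\big(-\beta\alpha(x^k-c')/\tau\big).$$
Integrating out the last Gaussian variable gives
$$\mathbb E[Z_{k+1}\mid z^k]=Z_k\,e^{2\beta^2\alpha^2/\sigma_x^2}\,\mathbb E\big[e^{2\beta\alpha f_x(\bar x^k;\bar y^k)/\sigma_x^2}\mid z^k\big].$$
The function $f_x$ is bounded on $\mathbb R^2$, so the right side is always at most $CZ_k$.

If $c'<x^k<a'$, then $f_x(\bar x^k;\bar y^k)=-\alpha$ with probability $1-o(1)$, uniformly in $z^k$. The factor multiplying $Z_k$ then tends to $e^{-2\beta(1-\beta)\alpha^2/\sigma_x^2}<1$. Also, $Z_k\ge1$ when $z^k\in\mathcal L$. By optional stopping, a chain started in $\mathcal R$ makes its next visit to $\mathcal L\cup\mathcal R$ in $\mathcal L$ with probability at most $Ce^{-\beta(D-4\alpha)/\tau}$.

**Balance.** For the stationary chain observed on $\mathcal L\cup\mathcal R$, the fluxes in the two directions are equal (see Appendix C). Thus both are at most $Ce^{-\beta(D-4\alpha)/\tau}$.

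Let $\mathcal B'\subset\mathcal L$ be a small ball about $(a_{i-1},0)$. By Lemma C.2, a chain started in $\mathcal B'$ is in $\mathcal R$ after $K\le C/\eta$ steps with probability at least $e^{-v_0/\tau}$. Such a trajectory contains a passage from $\mathcal L$ to $\mathcal R$. A union bound over its starting time gives
$$\pi_\eta(\mathcal B')\,e^{-v_0/\tau}\le CKe^{-\beta(D-4\alpha)/\tau}.$$
Hence $\pi_\eta(\mathcal B')\to0$, which proves part 2. ∎

## B Analysis of the two flows

We first record a compactness property. Strong concavity gives $\|w-w^*(x)\|\le\|\nabla_wg(z)\|/M$, and therefore $\|\nabla\Phi(x)\|\le C\|\nabla g(z)\|$. By Assumption 3.2, any sequence along which $\nabla g\to0$ is bounded. Its limit points are among the $z_i$. Thus
$$\inf_{z\notin\mathcal B}\|\nabla g(z)\|>0\quad\text{for every }\delta>0. \tag{7}$$

### B.1 Proof of Lemma 5.1

Put $\lambda=(M+rqL)/(1+rq)$. Then $L<\lambda<M$, and
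$$1-L/\lambda=\theta,\qquad M/\lambda-1=rq\theta. \tag{8}$$
Let $J=\operatorname{diag}(I_n,-I_m)$ and $S(\hat z)=\hat z+\nabla g(\hat z)/\lambda$. By (4) and (8), the map $JS=J+F/\lambda$ is strongly monotone. It is also Lipschitz and $C^1$. Hence $S$ is a bi-Lipschitz $C^1$ diffeomorphism, and it fixes every $z_i$.

For $z=S(\hat z)$, write $p=\nabla g(\hat z)=\lambda(z-\hat z)$ and define
$$U(z)=g(\hat z)+\frac{\|p\|^2}{2\lambda}.$$
Differentiating in $\hat z$ gives
$$\big(I+\nabla^2g(\hat z)/\lambda\big)\nabla U(z)=\big(I+\nabla^2g(\hat z)/\lambda\big)p.$$
Thus $\nabla U(z)=p$, which is Lipschitz in $z$. Part 2 now follows from (7).

Since $F(\hat z)=Jp$, inequality (4) yields
$$\begin{aligned}\langle F(z),p\rangle&=\langle Jp,p\rangle+\lambda\langle F(z)-F(\hat z),z-\hat z\rangle\\&\ge(1-L/\lambda)\|p_x\|^2+(M/\lambda-1)\|p_w\|^2=\theta\|p\|_\Sigma^2.\end{aligned}$$
Also $\|F(z)\|\le\|p\|+C\|z-\hat z\|\le C\|p\|$. This proves part 1.

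Strong concavity gives $\Phi(\hat x)\le g(\hat z)+\|p_w\|^2/(2M)$, so
$$U(z)\ge\Phi(\hat x)+\tfrac12(\lambda^{-1}-M^{-1})\|p\|^2.$$
On a sublevel set of $U$, this bounds $\hat x$ and $p$, and hence $\hat w$ and $z$. The sublevel sets are therefore compact. Moreover, the map $z\mapsto\hat x$ sends a path from $z_i$ to $z_j$ to a path from $x_i$ to $x_j$. This gives $\max U\ge H_{ij}$.

Finally, $\hat z$ is the saddle point of the convex-concave function $z'\mapsto g(z')+\frac\lambda2\|z'-z\|^2$, and the saddle value is $U(z)$. For $z=(x,w^*(x))$, it follows that
$$U(z)\le g(x,\hat w)+\tfrac\lambda2\|\hat w-w^*(x)\|^2\le\Phi(x),$$
where the last step uses $\lambda<M$. ∎

### B.2 Proof of Lemma 5.2

**An invariant cone.** The flow $\varphi_t$ exists for all $t\in\mathbb R$, because $\nabla g$ is Lipschitz. For two orbits $z,z'$, put $G=\|w-w'\|^2-\|x-x'\|^2$. By (4) and $L<M$,
$$\dot G=-2\langle F(z)-F(z'),z-z'\rangle\le-2MG. \tag{9}$$
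Thus the condition $G\le0$ is preserved forward in time. If $G(0)>0$, then $G(-t)\ge e^{2Mt}G(0)$ for $t\ge0$.

**An initial graph.** Define
$$\Gamma_0(x)=(X_0(x),w^*(x)),\qquad X_0(x)=x+\frac{\nabla\Phi(x)}{2M}.$$
Since $F(x,w^*(x))=(\nabla\Phi(x),0)$, inequality (4) implies
$$\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle\ge M\big(\|w^*(x)-w^*(x')\|^2-\|x-x'\|^2\big).$$
Expanding $\|X_0(x)-X_0(x')\|^2$ and $\langle X_0(x)-X_0(x'),x-x'\rangle$ gives, respectively,
$$\|X_0(x)-X_0(x')\|\ge\|w^*(x)-w^*(x')\|,\qquad\|X_0(x)-X_0(x')\|\ge\tfrac12\|x-x'\|.$$
In addition, $\nabla^2_{xx}g\succeq-LI$ gives
$$g(\Gamma_0(x))\ge\Phi(x)+\Big(\frac1{2M}-\frac L{8M^2}\Big)\|\nabla\Phi(x)\|^2\ge\Phi(x).$$

**Evolving the graph.** For $t\ge0$, write $\Gamma_t=\varphi_t\circ\Gamma_0=(X_t,W_t)$. By (9),
$$\|W_t(x)-W_t(x')\|\le\|X_t(x)-X_t(x')\|.$$
Since $\varphi_{-t}$ is $e^{Ct}$-Lipschitz,
$$\sqrt2\,\|X_t(x)-X_t(x')\|\ge\|\Gamma_t(x)-\Gamma_t(x')\|\ge\tfrac12e^{-Ct}\|x-x'\|.$$
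So $X_t$ is continuous, injective and proper. By invariance of domain, it is a homeomorphism of $\mathbb R^n$. The image of $\Gamma_t$ is therefore the graph of a $1$-Lipschitz map $\psi_t$.

We have $\Gamma_t(x_i)=z_i$. Since $g$ increases along the flow,
$$g(x,\psi_t(x))\ge\Phi(X_t^{-1}(x)). \tag{10}$$
By the Arzelà–Ascoli theorem, $\psi_{t_k}$ converges locally uniformly to a $1$-Lipschitz map $\psi$ along some sequence $t_k\to\infty$. Its graph $\mathcal M$ contains every $z_i$.

The map $X_t^{-1}$ fixes every $x_i$. By (10), the maximum of $g(\cdot,\psi_t(\cdot))$ along any path from $x_i$ to $x_j$ is at least $H_{ij}$. Passing to the limit proves part 2.

**Backward orbits.** Let
$$\mathcal M'=\{z:g(\varphi_{-t}(z))\ge\min\Phi\text{ for all }t\ge0\}.$$
For $t\le t_k$, the map $\varphi_{-t}$ sends the graph of $\psi_{t_k}$ onto that of $\psi_{t_k-t}$. By (10) and continuity, $\mathcal M\subset\mathcal M'$.

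Along the backward orbit of a point of $\mathcal M'$, the function $\|\nabla g\|^2$ is integrable. Its derivative is at most $C\|\nabla g\|^2$ in absolute value, so it tends to zero. By (7) and continuity, the orbit converges to a single $z_i$.

In particular, these backward orbits are bounded. By (9), any two points of $\mathcal M'$ satisfy $G\le0$. Hence $\mathcal M'$ has at most one point above each $x$, and so $\mathcal M'=\mathcal M$. The set $\mathcal M'$ is backward invariant by definition.

Finally, $V(\varphi_{-t}(z),z)\le g(z)-g(\varphi_{-t}(z))$. Letting $t\to\infty$ proves part 1. ∎

### B.3 Proof of Lemma 5.3

We begin with a consequence of the two preceding lemmas.

**Lemma B.1.** *Let $\Omega$ be a component of $\{\Phi<t\}$, and let $x_s\in\partial\Omega$ be critical. There are critical points $x_i,x_j\in\Omega$ with $V_{is}\le t-\Phi_i$ and $V_{sj}=0$.*

*Proof.* Fix a critical point $x_c\in\Omega$. Take $x\in\Omega$ and a path in $\Omega$ from $x_c$ to $x$.

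Lift this path to $\mathcal M$, and continue along the backward ascent orbit of $(x,\psi(x))$ to its limit $z_i$. Since $g(x',w)\le\Phi(x')$ for all $(x',w)$, the resulting path has $\max g<t$. Lemma 5.2 gives $H_{ci}<t$, so $x_i\in\Omega$. It also gives $V(z_i,(x,\psi(x)))\le t-\Phi_i$.

Next, lift the same path to the graph of $w^*$, and continue along the GDA flow from $(x,w^*(x))$ to its limit $z_j$. By Lemma 5.1, this path has $\max U<t$, so $x_j\in\Omega$. Moreover, $V((x,w^*(x)),z_j)=0$.

Let $x\to x_s$ along a sequence on which $i$ and $j$ are constant. Both lifts of $x$ tend to $z_s$, and the continuity of $V$ completes the proof. ∎

The number of components of $\{\Phi<t\}$ that miss $x_a$ is $\mathcal N(t)-\mathbf 1_{t>\Phi_a}$. Hence
$$\int_{\mathbb R}\#\{\text{components of }\{\Phi<t\}\text{ that miss }x_a\}\,dt=\Pi+\Delta_a. \tag{11}$$

**Part 1.** Every component counted in (11) contains a critical point. An $a$-tree must therefore have an edge $i\to j$ leaving that component. This edge satisfies $\Phi_i<t\le H_{ij}$, and distinct components give distinct edges. Integrating over $t$ proves the claim.

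**Part 2.** The relation $H_{ij}\le t$ is an equivalence relation on $\{i:\Phi_i\le t\}$. For a class $A$ and $b\in A$, define
$$E_A(b)=\int_{\mathbb R}\#\{\text{components of }\{\Phi<u\}\text{ whose critical points all have indices in }A\setminus\{b\}\}\,du.$$
We show that $A$ has a tree rooted at $b$ with total $V$-cost at most $E_A(b)$. We use induction over the finitely many values $t$ taken by the $H_{ij}$, including $H_{ii}=\Phi_i$. At the largest value, (11) gives part 2.

Fix $t$ and $A$. A decreasing intersection of compact connected sets is connected. Apply this to the closures of the components of $\{\Phi<t+\epsilon\}$ that contain the points of $A$, as $\epsilon\downarrow0$. It shows that $A$ indexes exactly the critical points of one component $\mathcal Z$ of $\{\Phi\le t\}$.

Let $\Omega_1,\dots,\Omega_p$ be the components of $\{\Phi<t\}$ inside $\mathcal Z$, where possibly $p=0$. The indices of the critical points in $\Omega_l$ form a class $A_l$ for the preceding value of $t$.

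Form a bipartite graph whose vertices are the $\Omega_l$ and the indices $s\in A$ with $\Phi_s=t$. Join $s$ to $\Omega_l$ when $x_s\in\partial\Omega_l$. By the implicit function theorem, a noncritical point of $\mathcal Z$ at level $t$ lies in exactly one $\overline\Omega_l$. Thus $\mathcal Z$ is the union of the finitely many closed sets $\overline\Omega_l$ and $\{x_s\}$, and these sets meet only at the points $x_s$. Since $\mathcal Z$ is connected, so is the graph.

Choose a spanning tree of this graph, directed toward the vertex that contains $b$. Replace its parts as follows.

- For an edge $s\to\Omega_l$, use an edge $s\to j$ of cost zero with $j\in A_l$, given by Lemma B.1.
- For an edge $\Omega_l\to s$, take $i\in A_l$ from Lemma B.1. Use the inductive tree on $A_l$ rooted at $i$, together with the edge $i\to s$. The combined cost is at most
$$E_{A_l}(i)+t-\Phi_i=\int_{-\infty}^t\#\{\text{components of }\{\Phi<u\}\text{ inside }\Omega_l\}\,du.$$
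- If the root vertex is $\Omega_l$, use the inductive tree on $A_l$ rooted at $b$. Its cost is at most $E_{A_l}(b)$.

The result is a tree on $A$ rooted at $b$, and these bounds sum to $E_A(b)$.

**Part 3.** The GDA flow leads from $z$ to some $z_s$ at zero cost. If $x_s$ is not a local minimizer, it lies on the boundary of one of the finitely many components of $\{\Phi<\Phi_s\}$. Lemma B.1 then leads to a strictly lower critical point at zero cost. Repeating this step ends at a local minimizer. ∎

## C Proofs of the stochastic estimates

We use two standard facts about a Markov chain on Euclidean space with a continuous, strictly positive transition density (Meyn and Tweedie, 2009, Chapters 10, 11 and 14).

- Suppose $U$ is bounded below and $\mathbb E_zU(z^1)-U(z)\le-\omega(z)+b$. Suppose also that $\omega\ge0$, and that $\omega-b$ is bounded below by a positive constant outside a compact set. Then the chain is positive Harris recurrent, and its unique stationary law $\pi$ satisfies $\int\omega\,d\pi\le b$.
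- In that case, the restriction of $\pi$ to a set of positive measure is invariant for the chain observed at its successive visits to that set.

The chains in (3) have such densities.

**Lemma C.1.** *Fix $h\in\mathbb R$, $\delta>0$ and $0<\beta<\theta$. For small $\eta$ and every initial point $z$, the probability that $U\ge h$ somewhere on the polygonal path through $z^0,\dots,z^R$ is at most $Ce^{-\beta(h-U(z))/\tau}$.*

*Proof.* We may assume $U(z)<h$. Let $L_U$ be the Lipschitz constant of $\nabla U$, put $p_k=\nabla U(z^k)$, and define
$$D_k=\langle p_k,z^{k+1}-z^k\rangle+\tfrac{L_U}2\|z^{k+1}-z^k\|^2.$$
Then $U(z^{k+1})\le U(z^k)+D_k$. The quadratic upper bound is convex along the segment from $z^k$ to $z^{k+1}$, so $U\le U(z^k)+\max\{D_k,0\}$ on that segment.

On the bounded set $\{U<h\}$, equation (3) and Lemma 5.1 give
$$D_k\le-\eta\theta\|p_k\|_\Sigma^2+\eta\sigma_x\langle\Sigma^{1/2}p_k,\xi^k\rangle+C\eta^2\big(1+\|\xi^k\|^2+\|\bar\xi^k\|^2\big).$$
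For a standard Gaussian vector in $\mathbb R^d$ and $b<1/2$,
$$\mathbb Ee^{\langle a,\xi\rangle+b\|\xi\|^2}=(1-2b)^{-d/2}e^{\|a\|^2/(2-4b)}.$$
It follows that
$$\mathbb E\big[e^{\beta D_k/\tau}\mid z^k\big]\le\exp\Big(-\frac{2\beta(\theta-\beta)}{\sigma_x^2}\|p_k\|_\Sigma^2+C\eta\Big).$$
For small $\eta$, this is at most $2$. If also $z^k\notin\mathcal B$, it is at most a constant $c_0<1$.

Let $\mathcal E_k$ be the event that $R>k$ and that $U<h$ on the polygon up to $z^k$. By induction,
$$\mathbb E\big[\mathbf 1_{\mathcal E_k}e^{\beta U(z^k)/\tau}\big]\le2c_0^{k-1}e^{\beta U(z)/\tau}.$$
To reach level $h$ first on the segment from $z^k$ to $z^{k+1}$, with $k<R$, requires both $\mathcal E_k$ and $U(z^k)+D_k\ge h$. By Markov's inequality, this has probability at most $4c_0^{k-1}e^{-\beta(h-U(z))/\tau}$. Sum over $k\ge0$. ∎

**Lemma C.2.** *Let $\mathcal S$ be compact, suppose $V(z,z_j)\le v$ for all $z\in\mathcal S$, and let $\epsilon>0$. There are $T,\delta_0>0$ such that, for small $\eta$ and $K=\lceil T/\eta\rceil$, the $K$-step transition density satisfies*
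$$P^K(z,z')\ge e^{-(v+\epsilon)/\tau}\qquad\text{for }z\in\mathcal S,\ \|z'-z_j\|\le\delta_0.$$

*Proof.* Choose nearly optimal paths to $z_j$ from the points of a fine finite net in $\mathcal S$. Add short unit-speed segments at the two ends, and wait at $z_j$, at zero cost, to equalize the durations. For suitable $T$ and $\delta_0$, this gives paths $\gamma:[0,K\eta]\to\mathbb R^{n+m}$ from $z$ to $z'$ with cost at most $v+\epsilon/2$. They are uniformly bounded and uniformly Lipschitz.

Put $\gamma_k=\gamma(k\eta)$ and $u_k=(\gamma_{k+1}-\gamma_k)/\eta+F(\gamma_k)$. Up to an error $O(\eta)$, the vector $u_k$ is the average of $\dot\gamma+F(\gamma)$ over one step. Jensen's inequality gives
$$\frac\eta4\sum_{k<K}\|u_k\|_{\Sigma^{-1}}^2\le v+\frac\epsilon2+O(\eta).$$

Let $(\zeta_k)$ be a Gaussian random walk with step covariance $\eta^2\sigma_x^2\Sigma$, started at zero and conditioned on $\zeta_K=0$. The density of the unconditioned endpoint at zero has order $\eta^{-(n+m)/2}$, so it is at least one. In the integral defining $P^K$, substitute $z^k=\gamma_k+\zeta_k$. This gives
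$$P^K(z,z')\ge\mathbb E\exp\Big(-\frac1{4\tau}\sum_{k<K}\big[2\langle\zeta_{k+1}-\zeta_k,\Sigma^{-1}\tilde u_k\rangle+\eta\|\tilde u_k\|_{\Sigma^{-1}}^2\big]\Big),$$
where $\tilde u_k=(\gamma_{k+1}-\gamma_k)/\eta+F(\bar z^k)$. The expectation is over $\zeta$ and the independent variables $\bar\xi^k$.

The increments of $\zeta$ have mean zero and second moment $O(\eta^2)$. Also $\mathbb E\|\zeta_k\|^2=O(\eta)$, so (3) gives $\mathbb E\|\tilde u_k-u_k\|^2=O(\eta)$. By the Cauchy–Schwarz inequality, the $k$th bracket has mean $\eta\|u_k\|_{\Sigma^{-1}}^2+O(\eta^{3/2})$. The errors sum to $O(\sqrt\eta)$, and Jensen's inequality proves the claim. ∎

**Proof of Lemma 5.4.** By (3) and Lemma 5.1, for small $\eta$,
$$\mathbb E_zU(z^1)-U(z)\le-\eta\theta\|\nabla U(z)\|_\Sigma^2+C\eta^2\big(1+\|\nabla U(z)\|^2\big)\le-c\eta\|\nabla U(z)\|^2+C\eta^2.$$
The first standard fact gives existence and uniqueness of $\pi_\eta$, together with $\int\|\nabla U\|^2d\pi_\eta\le C\eta$. Hence $\pi_\eta(\mathcal B)\to1$. Positivity of the transition density gives $\pi_i>0$. The second fact gives $\sum_jQ_{ij}=\sum_jQ_{ji}=\pi_i$, and therefore $Q(A)=Q(A^c)$.

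For part 1, choose $\delta$ so that $U$ oscillates by at most $\epsilon'$ on each ball. A polygon from $\mathcal B_i$ to $\mathcal B_j$ can be extended to the centers of these balls. By Lemma 5.1, the polygon must reach level $H_{ij}-\epsilon'$. Lemma C.1 then gives
$$Q_{ij}\le C\pi_i\exp\big(-\beta(H_{ij}-\Phi_i-2\epsilon')/\tau\big).$$
Take $\epsilon'$ small and $\beta$ close to $\theta$.

For part 2, we may assume $i\in A$ and $j\notin A$, since $Q(A)=Q(A^c)$. For small $\delta$, Lemma C.2 and the continuity of $V$ give a $K\le C/\eta$ such that the stationary chain satisfies
$$\mathbb P(z^0\in\mathcal B_i,\ z^K\in\mathcal B_j)\ge c\,\pi_i\,e^{-(V_{ij}+\epsilon/2)/\tau}.$$
On this event, at some time $k<K$ the chain is in a ball indexed by $A$, and its next visit to $\mathcal B$ is in a ball indexed by $A^c$. The probability is therefore at most $KQ(A)$. For small $\eta$, the factor $c/K$ can be absorbed into the exponential. ∎

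## D Proofs of Theorems 4.2 and 4.4

**Proof of Theorem 4.4.** The case $\nu=1$ is trivial. Otherwise, fix $\epsilon>0$ and take $\delta,\eta$ as in Lemma 5.4. Let $\mathcal T_b$ be the $b$-tree from part 2 of Lemma 5.3.

Construct an $a$-tree $\mathcal T_a$ greedily. Start with $A_1=\{a\}$. Given $A_l$, choose $i\notin A_l$ and $j\in A_l$ to maximize $Q_{ij}$. Add the edge $i\to j$, and set $A_{l+1}=A_l\cup\{i\}$. The chosen edge has flux at least $Q(A_l^c)/\nu^2=Q(A_l)/\nu^2$. Hence
$$\prod_{l=1}^{\nu-1}Q(A_l)\le\nu^{2\nu}\prod_{i\to j\in\mathcal T_a}Q_{ij}.$$

Any $p$ of the nested sets $A_1,\dots,A_{\nu-1}$ split the vertices into $p+1$ nonempty layers. At least $p$ edges of $\mathcal T_b$ join different layers, and each such edge crosses one of the $p$ cuts. By Hall's marriage theorem, the sets $A_l$ can be matched bijectively with edges of $\mathcal T_b$ that cross them. Part 2 of Lemma 5.4 gives
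$$\prod_{i\to j\in\mathcal T_b}\pi_ie^{-(V_{ij}+\epsilon)/\tau}\le\prod_{l=1}^{\nu-1}Q(A_l).$$
Combining these inequalities with part 1 of Lemma 5.4 and with Lemma 5.3 yields
$$\Big(\prod_{i\ne b}\pi_i\Big)e^{-(\Pi+\Delta_b+\nu\epsilon)/\tau}\le\nu^{2\nu}\Big(\prod_{i\ne a}\pi_i\Big)e^{-(\theta(\Pi+\Delta_a)-\nu\epsilon)/\tau}.$$
The ratio of the two products is $\pi_a/\pi_b$. Take logarithms, and let $\eta$, $\delta$ and $\epsilon$ tend to zero in that order. ∎

**Proof of Theorem 4.2.** By Lemma 5.4, $\pi_\eta$ exists, is unique, and concentrates on $\{z_1,\dots,z_\nu\}$.

*Points with a large gap.* Let $x_b$ be a global minimizer. If $\Delta_a>\rho\Pi$, then $\theta(\Pi+\Delta_a)>\Pi$ by (2). Theorem 4.4 gives $\pi_a\to0$ for small $\delta$.

*Points that are not local minimizers.* Let $A$ be the set of their indices. A local minimizer $x_i$ is an isolated critical point, so it is a strict local minimizer. Hence $H_{ij}>\Phi_i$ for every $j\ne i$. Part 1 of Lemma 5.4 gives $Q(A^c)\le\nu^2e^{-(c-\epsilon)/\tau}$, with $c>0$ independent of $\epsilon$.

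For $a\in A$, part 3 of Lemma 5.3 gives $j\notin A$ with $V_{aj}=0$. Therefore $\pi_ae^{-\epsilon/\tau}\le Q(A)=Q(A^c)$. Taking $\epsilon<c/2$ shows that $\pi_a\to0$. Thus $\pi_\eta$ concentrates on $\mathcal G$.

*The last iterate.* Let $k_*=\lceil e^{(\Pi+\epsilon)/\tau}\rceil$, with $\epsilon$ now as in the theorem. Consider one chain started at $z^0$ and another started from $\pi_\eta$. Choose $h_0\ge U(z^0)$ such that $U\le h_0$ on $\mathcal B$. The second chain starts in $\mathcal B$ with probability $1-o(1)$.

Before time $k_*$, each chain makes at most $k_*$ excursions that begin at its initial point or in $\mathcal B$. Apply Lemma C.1 with $\beta=\theta/2$, and choose $h$ so that $\beta(h-h_0)>\Pi+\epsilon$. With probability $1-o(1)$, both chains remain in $\mathcal S=\{U\le h\}$ until time $k_*$.

Parts 2 and 3 of Lemma 5.3 give $V(z,z_b)\le\Pi$ for every $z$. By Lemma C.2, for some $K\le C/\eta$, all $K$-step laws started in $\mathcal S$ dominate a common measure of mass $ce^{-(\Pi+\epsilon/2)/\tau}$. Whenever both chains begin a block of $K$ steps in $\mathcal S$, we can therefore couple them at its end with at least this probability. It follows that
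$$\|\operatorname{Law}(z^{k_*})-\pi_\eta\|_{\rm TV}\le o(1)+\big(1-ce^{-(\Pi+\epsilon/2)/\tau}\big)^{\lfloor k_*/K\rfloor}\longrightarrow0.$$
The total variation distance to $\pi_\eta$ is nonincreasing in $k$, so the conclusion holds uniformly for $k\ge k_*$. ∎
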